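\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Bh}{\mathfrak B}
\newcommand{\vc}{\circledast}
\newcommand{\cc}{\boxtimes}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\Row}{\operatorname{Row}}
\newcommand{\Rh}{R_{\mathrm{hash}}}
\newcommand{\Rd}{R_Q^{\mathrm{des}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Rate-Adapted Spatially Coupled MacKay--Neal/Hsu--Anastasopoulos CSS Codes with a Protected Seed Achieve the Hashing Bound of Pauli Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

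\begin{document}
\maketitle

\begin{abstract}
We analyze belief propagation (BP) for spatially coupled MacKay--Neal/Hsu--Anastasopoulos (MN/HA) Calderbank--Shor--Steane (CSS) codes on memoryless Pauli channels with receiver side information $S$. The bit-flip error $e_X$ is decoded first, and the phase-flip error $e_Z$ is decoded given $e_X$. For every degree triple $2\le j_Z<j_X<k$, we prove that seeded density evolution converges whenever $H(e_X\mid S)<j_Z/k$ and $H(e_Z\mid e_X,S)<1-j_X/k$. A coupling width and seed length inversely proportional to the slack suffice. The corresponding statement was known for erasures. The main step shows that the HA constituent has its potential threshold at capacity on every binary memoryless symmetric channel, at fixed degrees. We also realize the seed in finite codes. After rate adaptation, and with an arbitrarily small fraction of the qubits spent on the seed and on removing the errors left by BP, we obtain CSS codes at every rate below the hashing bound. With ideal syndrome measurements, they have exponentially small logical block error and linear-time classical decoding. The degrees of the BP graph depend on the channel but not on the gap to the bound. For example, $(2,3,5)$ serves every depolarizing channel with error probability at most $0.13$. The stabilizer generators are in general dense.
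\end{abstract}

\section{Introduction}

A Calderbank--Shor--Steane (CSS) code corrects bit flips and phase flips with two nested classical codes \cite{CS,Steane}. On a Pauli channel, the rate reached by random stabilizer codes is the hashing bound, one minus the entropy of the error \cite{BDSW}. Polar constructions reach this net rate at length $N$ with $O(N\log N)$ decoding operations, by treating the two error components one after the other \cite{RDR}. We ask whether belief propagation (BP) can reach it on graphs whose degrees stay fixed as the rate approaches the bound.

Classically, spatial coupling raises the BP threshold of a low-density parity-check (LDPC) ensemble to a threshold determined by a potential function \cite{KRU11,Yedla,KYMP}. Coupled regular LDPC codes approach capacity on all binary memoryless symmetric (BMS) channels, but their degrees must grow \cite{KRU13}. The MacKay--Neal (MN) and Hsu--Anastasopoulos (HA) ensembles avoid this growth by means of punctured variables \cite{MN,HA}. Their coupled versions were introduced in \cite{KS}, and particular degree families were shown to achieve erasure capacity in \cite{OJKP,OK}.

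Kasai nested an HA code and an MN code to form a CSS pair with degrees $(j_Z,j_X,k)$ \cite{KasaiGV}. Our starting point is his theorem that, for $2\le j_Z<j_X<k\le60$, density evolution (DE) for the coupled pair converges on the quantum erasure channel below $\min\{j_Z/k,1-j_X/k\}$, given an ideal seed and a large coupling width \cite[Theorem~8]{KasaiCSS}. That paper leaves open the physical realization of the seed, the actual rate, and the logical block error.

Three later results are close to ours. The erasure positivity needed in \cite{KasaiCSS} was proved for all MN degrees in \cite{KasaiMD}; together with erasure duality, this already removes the bound $k\le60$. Coupled $(\ell,3,3)$ MN codes were shown to achieve capacity on all BMS channels in \cite{KasaiBMS}. Mercanoglu, Anastasopoulos and Pradhan constructed CSS codes of bounded graphical complexity that reach $1-H(e_X)-H(e_Z)$ under separate maximum-likelihood decoding \cite{MAP}. This rate is below the hashing bound when the components are dependent, as they are for depolarizing noise. We know of no BP capacity theorem at fixed degrees for HA codes on general BMS channels, and the CSS problem requires one.

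We prove such a theorem at the level of DE, and use it to extend the result of \cite{KasaiCSS} to all memoryless Pauli channels and all triples $2\le j_Z<j_X<k$ (Theorem~\ref{thm:main}). Decoding is successive, and the condition on the channel is that each of the two conditional entropies lies below the design syndrome rate of its constituent. The proof rests on an information-combining inequality that bounds the HA potential from below by a series of erasure potentials. It needs no computer certificate.

We then construct finite codes with exponentially small logical block error (Theorem~\ref{thm:finite}). With suitable fixed degrees, their actual rates approach the hashing bound of any given Pauli channel for which that bound is positive (Theorem~\ref{thm:hash}). These codes modify the ensemble in two ways. Some visible coordinates are punctured or shortened to match the channel. A small block of qubits, protected by an auxiliary code, carries the seed and extra checks that remove the errors left by BP. Throughout, ``fixed degrees'' refers to the graph on which BP runs, and syndrome measurements are ideal.

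\section{Sparse CSS Pauli Models}\label{sec:model}

A \emph{Pauli channel} is the law of a triple $(e_X,e_Z,S)$, with $e_X,e_Z\in\F_2$ and $S$ in a finite set. Each qubit receives an independent copy and suffers the error $X^{e_X}Z^{e_Z}$. The decoder knows the law and observes $S$. Put
\[
 h_Z=H(e_X\mid S),\qquad h_X=H(e_Z\mid e_X,S),\qquad \Rh=1-h_Z-h_X .
\]
Entropies are in bits, and the subscript of $h$ names the constituent that does the decoding. The erasure channel has $h_Z=h_X=\epsilon$. The depolarizing channel with error probability $p$ has $h_Z=h_2(2p/3)$ and $\Rh=1-h_2(p)-p\log_23$, where $h_2$ is the binary entropy.

\begin{definition}[Nested representation \cite{KasaiGV}]\label{def:nested}
Let $A_Z,A_\Delta,B$ be binary matrices with the same number of columns. Stack them as $A_X=[A_Z;A_\Delta]$ and $T=[A_X;B]$. The qubits are the rows of $B$, and
\[
 C_Z=B\Ker A_Z,\qquad C_X=\{\bm v:B^{\mathsf T}\bm v\in\Row A_X\}=(B\Ker A_X)^\perp .
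\]
\end{definition}

Since $C_X^\perp\subseteq C_Z$, this is a CSS pair. It encodes
\begin{equation}\label{eq:dim}
 K_Q=\dim B\Ker A_Z-\dim B\Ker A_X
\end{equation}
qubits. If $\Ker A_Z\cap\Ker B=0$ and the rows of $A_X$ are independent, then $K_Q$ is the number of rows of $A_\Delta$.

\begin{definition}[Coupled ensemble {\cite[Definitions 2 and 4]{KasaiCSS}}]\label{def:ensemble}
Fix $2\le j_Z<j_X<k$ and $1\le w<L$, and let $M$ be a large multiple of $kw$. Rows and columns are divided evenly into sections indexed by $\mathbb Z/L\mathbb Z$, with $M$ columns per section. The matrices $A_Z,A_\Delta,B$ are independent, with row weight $k$ and column weights $j_Z$, $j_X-j_Z$ and $k$. In each matrix, the column sockets and the row sockets of every section are split at random into $w$ equal groups, numbered $0,\dots,w-1$. Group $r$ of column section $i$ is matched at random to group $r$ of row section $i+r$, conditioned on the absence of parallel edges.
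\end{definition}

The design syndrome rates and the design rate are
\[
 s_Z=\frac{j_Z}{k},\qquad s_X=1-\frac{j_X}{k},\qquad \Rd=1-s_Z-s_X=\frac{j_X-j_Z}{k}.
\]
Every admissible triple has $k\ge4$, $2\le j_Z\le k-2$ and $3\le j_X\le k-1$.

The syndromes determine representatives $\bm r_X\in\bm e_X+C_Z$ and $\bm r_Z\in\bm e_Z+C_X$. We take the stabilizer generators in systematic form, so that a representative is the syndrome padded with zeros. There are then words $\bm u$ and $\bm y$ with
\begin{align}
 &A_Z\bm u=0,\qquad B\bm u=\bm e_X+\bm r_X, &&\text{(Z side)}\label{eq:zside}\\
 &T^{\mathsf T}\bm y=0,\qquad \bm y=(\bm g,\ \bm e_Z+\bm r_Z). &&\text{(X side)}\label{eq:xside}
\end{align}
Here $\bm g$ is indexed by the rows of $A_X$. Both systems live on the Tanner graph of $T$. The columns are variables on the Z side and checks on the X side.

\section{Density Evolution for Successive CSS Decoding}\label{sec:de}

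We recall standard facts from \cite[Chapter 4]{RU} and \cite[Section II]{KYMP}. Let $\X$ be the set of symmetric densities of a log-likelihood ratio (LLR) $\Lambda$, that is, the set of BMS channels. It is compact under weak convergence of the law of $D=|\tanh(\Lambda/2)|$. The perfect and useless densities are $\Delta_\infty$ and $\Delta_0$. Write $x\preceq y$ if $y$ is degraded from $x$. This order is preserved by mixtures and limits, and monotone sequences converge. The variable and check convolutions $\vc$ and $\cc$ are bilinear, continuous and order preserving.

An integer subscript on a density denotes a moment: $x_n=\E D^{2n}$. Moments decrease under degradation, $x_n$ is nonincreasing in $n$, and $x_n^{1/n}$ is nondecreasing. Put $\gamma_n=1/(2n(2n-1)\ln2)$, so that $\sum_{n\ge1}\gamma_n=1$. The entropy $H(x)=\E\log_2(1+e^{-\Lambda})$ satisfies
\begin{equation}\label{eq:series}
\begin{gathered}
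 H(x)=\sum_n\gamma_n(1-x_n),\qquad (x\cc y)_n=x_ny_n,\\
 H(x\vc y)=\sum_n\gamma_n(1-x_n)(1-y_n).
\end{gathered}
\end{equation}
The last identity restates $H(x\vc y)+H(x\cc y)=H(x)+H(y)$. In particular, $\gamma_1x_1\le1-H(x)\le x_1$. The Bhattacharyya parameter $\Bh(x)=\E e^{-\Lambda/2}$ satisfies
\begin{equation}\label{eq:bh}
 1-x_1\le\Bh(x)\le\sqrt{1-x_1},\quad \Bh(x\vc y)=\Bh(x)\Bh(y),\quad \Bh(x\cc y)\le\Bh(x)+\Bh(y).
\end{equation}

The \emph{successive decoder} runs the sum-product algorithm on \eqref{eq:zside} with the priors $P(e_{X,i}\mid S_i)$, and then on \eqref{eq:xside} with the priors $P(e_{Z,i}\mid e_{X,i},S_i)$. In DE, the second stage is given the true $\bm e_X$. Section~\ref{sec:finite} justifies this by making the first stage exact with high probability.

Call a message \emph{sign-corrected} after it has been multiplied by $(-1)^b$, where $b$ is the true value of its bit. The sum-product rules commute with this change of signs, also when the checks have known nonzero right sides. The sign-corrected priors are
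\[
 \ln\frac{P(e_{X,i}\mid S_i)}{P(e_{X,i}+1\mid S_i)}
 \qquad\text{and}\qquad
 \ln\frac{P(e_{Z,i}\mid e_{X,i},S_i)}{P(e_{Z,i}+1\mid e_{X,i},S_i)} .
\]
Thus sign-corrected messages depend only on the graph and the noise. On each side these priors are independent over $i$. Their densities $c_Z,c_X$ are symmetric, with $H(c_Z)=h_Z$ and $H(c_X)=h_X$.

When one constituent is under discussion, we write $(j,c)$ for $(j_Z,c_Z)$ or $(j_X,c_X)$. The check and variable maps on $\X^2$ are
\begin{align*}
 g_Z(a,b)&=(\hat a,\hat b)=\bigl(a^{\cc(k-1)},\ c\cc b^{\cc(k-1)}\bigr),\\
 f_Z(\hat a,\hat b)&=\bigl(\hat a^{\vc(j-1)}\vc\hat b^{\vc k},\ \hat a^{\vc j}\vc\hat b^{\vc(k-1)}\bigr),\\
 g_X(d,e)&=(\hat d,\hat e)=\bigl(d^{\cc(j-1)}\cc e^{\cc k},\ d^{\cc j}\cc e^{\cc(k-1)}\bigr),\\
 f_X(\hat d,\hat e)&=\bigl(\hat d^{\vc(k-1)},\ c\vc\hat e^{\vc(k-1)}\bigr).
\end{align*}
Put $\bm0=(\Delta_\infty,\Delta_\infty)$ and $\bm1=(\Delta_0,\Delta_0)$.

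\begin{definition}[Seeded coupled DE]\label{def:de}
Let the seed $\mathcal S\subset\mathbb Z/L\mathbb Z$ be an interval of at least $w$ sections. Hold $x(i)=\bm0$ on $\mathcal S$. Elsewhere, start from $x(i)=\bm1$ and iterate
\begin{equation}\label{eq:de}
 \bar x(i)=\frac1w\sum_{r=0}^{w-1}x(i-r),\qquad
 y(i)=\frac1w\sum_{r=0}^{w-1}g(\bar x(i+r)),\qquad x^+(i)=f(y(i)).
\end{equation}
\end{definition}

For fixed $L$, $w$ and depth, the computation neighborhoods in Definition~\ref{def:ensemble} converge as $M\to\infty$ to trees with independent uniform offsets \cite[Theorem 1 and Section 3.1]{KasaiCSS}. Hence \eqref{eq:de} gives the limiting message laws at each fixed iteration, when the variables in $\mathcal S$ are known to the decoder. On the X side the section index is first reflected, because the graph is transposed.

\section{Vector-Potential Preliminaries}

For $x=(x',x'')$ and $y=(y',y'')$ in $\X^2$, put $\ip xy=jH(x'\vc y')+kH(x''\vc y'')$, and extend this bilinearly. By \eqref{eq:series},
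\begin{equation}\label{eq:pair}
 \ip{\bm0}{y}=0,\qquad 0\le\ip xy\le j+k,\qquad
 \ip{\tilde x-x}{\tilde y-y}\ge0\quad\text{if }x\preceq\tilde x,\ y\preceq\tilde y .
\end{equation}

\begin{definition}[Potential system]\label{def:system}
Let $f,g:\X^2\to\X^2$ be continuous and order preserving. Let $F,G$ be continuous real functions with $F\ge0$ and $G(\bm0)=0$. Suppose that along every segment $x^\tau=x+\tau(\tilde x-x)$ in $\X^2$,
\[
 \frac{d}{d\tau}F(x^\tau)=\ip{f(x^\tau)}{\tilde x-x},\qquad
 \frac{d}{d\tau}G(x^\tau)=\ip{g(x^\tau)}{\tilde x-x}.
\]
The potential is $U(x)=\ip{x}{g(x)}-G(x)-F(g(x))$. The energy gap $\Delta E$ is the infimum of $U$ over the fixed points $x\ne\bm0$ of $f\circ g$.
\end{definition}

The next theorem is a form of the known threshold-saturation principle \cite{Yedla,KYMP,KasaiBMS}. We include a proof that covers both constituents and gives an explicit width. It sums the fixed-point equation along the chain, an idea from \cite{KRUwave} that is also used in \cite{KasaiMD}.

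\begin{theorem}[Seeded convergence of a potential system]\label{thm:sat}
If $\Delta E>(j+k)/w$, then the recursion of Definition~\ref{def:de} converges to $\bm0$ in every section, for every $L$.
\end{theorem}

\begin{proof}
Cut the ring inside the seed. By monotonicity, it suffices to treat the half-line on which $x(i)=\bm0$ for $i\le0$ and all sections $i\ge1$ are updated. Its iterates decrease in time and are nondecreasing in $i$. They therefore converge to a nondecreasing fixed profile, again written $x(i)$. By continuity, $x^*=\lim_{i\to\infty}x(i)$ is a fixed point of $f\circ g$. We show that $U(x^*)\le(j+k)/w$, which forces $x^*=\bm0$.

Write $v(i)=g(\bar x(i))$, and let $\partial$ denote the forward difference in $i$. Integrating along segments and using \eqref{eq:pair} gives
\begin{align*}
 F(y(i+1))-F(y(i))&\ge\ip{x(i)}{\partial y(i)} &&(i\ge1),\\
 G(\bar x(i+1))-G(\bar x(i))&\ge\ip{\partial\bar x(i)}{v(i)} &&(i\ge0).
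\end{align*}
Rearranging nonnegative terms shows that $\sum_{i\ge1}\ip{x(i)}{\partial y(i)}=\sum_{i\ge0}\ip{\bar x(i)}{\partial v(i)}$. Since $F\ge0$ and $\bar x(0)=\bm0$, summation yields
\begin{align*}
 F(g(x^*))+G(x^*)&\ge\sum_{i\ge0}\bigl[\ip{\bar x(i)}{\partial v(i)}+\ip{\partial\bar x(i)}{v(i)}\bigr]\\
 &=\ip{x^*}{g(x^*)}-\sum_{i\ge0}\ip{\partial\bar x(i)}{\partial v(i)}.
\end{align*}
Finally, $\partial\bar x(i)=[x(i+1)-x(i+1-w)]/w$. By \eqref{eq:pair}, the $i$-th term of the last sum is at most $\ip{\bm1}{\partial v(i)}/w$. These bounds telescope to at most $(j+k)/w$.
\end{proof}

\section{Constituent Potentials and Fixed Points}

On the X side put $z=d^{\cc j}\cc e^{\cc k}$. Differentiation with the help of \eqref{eq:series} shows that both constituents are potential systems, with
\begin{align*}
 F_Z&=H(\hat a^{\vc j}\vc\hat b^{\vc k}),\qquad
 F_X=\tfrac jkH(\hat d^{\vc k})+H(c\vc\hat e^{\vc k}),\\
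 G_Z&=\sum_n\gamma_n\bigl[j(1-a_n)+k(1-b_n)-\tfrac jk(1-a_n^k)-c_n(1-b_n^k)\bigr],\\
 G_X&=\sum_n\gamma_n\bigl[j(1-d_n)+k(1-e_n)-1+z_n\bigr].
\end{align*}
For a real number $b\in[0,1]$, define
\[
 \phi(b)=kb^{k-1}-(k-1)b^k,\qquad \psi(b)=1-\phi(b).
\]
The function $\phi$ increases strictly from $0$ to $1$. The two potentials are
\begin{align}
 U_Z(a,b;c)&=\sum_n\gamma_n\bigl[\tfrac jk\psi(a_n)+c_n\psi(b_n)\bigr]-H(\hat a^{\vc j}\vc\hat b^{\vc k}),\label{eq:UZ}\\
 U_X(d,e;c)&=\sum_n\gamma_n\Psi_n-\tfrac jkH(\hat d^{\vc k})-H(c\vc\hat e^{\vc k}),\label{eq:UX}
\end{align}
where $\Psi_n=1-z_n-j\hat d_n(1-d_n)-k\hat e_n(1-e_n)$. Besides $\bm0$, each side has a trivial fixed point, with potential
\begin{equation}\label{eq:trivial}
 U_Z(\Delta_0,\Delta_0;c)=\tfrac jk-H(c),\qquad U_X(\Delta_0,c;c)=1-\tfrac jk-H(c).
\end{equation}

\begin{lemma}[Uniform isolation of success]\label{lem:iso}
For each $k\ge4$ there is $\delta_k>0$ with the following properties.
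\begin{enumerate}
\item[(i)] If $2\le j\le k-2$ and $H(c)\le j/k$, every Z-side fixed point other than $\bm0$ has $b_1\le1-\delta_k$.
\item[(ii)] If $3\le j<k$, every X-side fixed point other than $\bm0$ has $z_1\le1-\delta_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\Bh(\hat a)>0$, since otherwise $a=b=\Delta_\infty$. The inequality $\Bh(\hat a)\le(k-1)\Bh(a)$ then gives
\[
 1\le(k-1)\Bh(\hat a)^{j-2}\Bh(\hat b)^k .
\]
If $j\ge3$, it follows that $\Bh(\hat a)\ge1/(k-1)$ and $\Bh(b)\ge(k-1)^{-3}$. Hence $1-b_1\ge(k-1)^{-6}$. If $j=2$, then $c_1\ge1-2/k$, so $1\le(k-1)[1-(1-2/k)b_1^{k-1}]^{k/2}$. At $b_1=1$ the right side is at most $4(k-1)/k^2<1$. This keeps $b_1$ away from $1$.

(ii) Both $\hat d_1$ and $\hat e_1$ are at least $z_1$. By \eqref{eq:bh}, both $1-d_1$ and $1-e_1$ are at most $(1-z_1)^{3/2}$. Thus $0<1-z_1\le2k(1-z_1)^{3/2}$.
\end{proof}

\section{Constituent Potential Positivity}

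\subsection{Classical Correspondence and Earlier Results}

The Z side is the HA ensemble with a $(j,k)$ outer LDPC code and a $(k,k)$ inner generator matrix. Hsu and Anastasopoulos proved that it achieves BMS capacity under maximum-likelihood decoding for $j\ge4$ and sufficiently large even $k$ \cite{HA}. The X side is the $(k,j,k)$ MN ensemble, which lies outside the $(\ell,3,3)$ family of \cite{KasaiBMS}.

The erasure results of \cite{KasaiCSS,KasaiMD} do not transfer directly, for two reasons. First, erasure positivity does not imply BMS positivity: the $(\ell,2,2)$ MN ensembles with $\ell\in\{3,4,5\}$ are counterexamples \cite{KasaiBMS}. Second, \cite{KasaiCSS} derives the HA case from the MN case by duality, whereas the dual of a binary symmetric channel has quantum outputs \cite{Renes}. We therefore treat the two sides separately. Like \cite{KYMP,KasaiBMS}, we work with the moment series \eqref{eq:series}.

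\subsection{Two Information-Combining Inequalities}

Series of erasure quantities were used in \cite{SAL} to approximate information transfer over BMS channels. The next lemma shows that at a variable node such a series is a bound.

\begin{lemma}[Termwise erasure bound]\label{lem:comb}
For $x^{(1)},\dots,x^{(r)}\in\X$,
\[
 H(x^{(1)}\vc\cdots\vc x^{(r)})\le\sum_n\gamma_n\prod_{i=1}^r(1-x^{(i)}_n).
\]
\end{lemma}

\begin{proof}
We show that for every bounded nondecreasing sequence $(\omega_n)$,
\begin{equation}\label{eq:weighted}
 \sum_n\gamma_n\omega_nJ_n\ge0,\qquad J_n=(1-x_n)(1-y_n)-\bigl(1-(x\vc y)_n\bigr).
\end{equation}
The lemma follows by splitting off one factor at a time, with $\omega_n$ equal to the product of $1-x^{(i)}_n$ over the factors already removed.

By bilinearity and continuity, we may assume that $x$ and $y$ have constant reliabilities $D=p$ and $D=q$, with $1>p>q>0$. Then $x\vc y$ has reliability $D_\pm=(p\pm q)/(1\pm pq)$ with probability $(1\pm pq)/2$. Its mean reliability is $p$, and
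\[
 J_n=\tfrac{1+pq}2D_+^{2n}+\tfrac{1-pq}2D_-^{2n}-p^{2n}-q^{2n}+(pq)^{2n}.
\]
By \eqref{eq:series}, $\sum\gamma_nJ_n=0$. It is enough to find $n_0$ with $J_n\le0$ for $n<n_0$ and $J_n\ge0$ for $n\ge n_0$. Indeed, the sum in \eqref{eq:weighted} equals $\sum\gamma_n(\omega_n-\omega_{n_0})J_n$, and all these terms are then nonnegative.

Suppose $D_-<q$. Ordered by decreasing base, the coefficients of $J_n$ have signs $+,-,-,+,+$. By Descartes' rule for exponential sums, $J_n$ has at most two zeros as a function of real $n$. One zero is $n=0$, and $J_n>0$ for large $n$. So $n_0$ exists.

Suppose $D_-\ge q$. Taylor's formula about the mean $p$ writes the first three terms of $J_n$ as $2n(2n-1)\int_{D_-}^{D_+}t^{2n-2}\mu(t)\,dt$, where $\mu\ge0$ does not depend on $n$. Hence
\[
 \frac{J_n}{nq^{2n}}=\frac{2(2n-1)}{q^2}\int_{D_-}^{D_+}(t/q)^{2n-2}\mu(t)\,dt-\frac{1-p^{2n}}n .
\]
This is nondecreasing in $n$, and again $n_0$ exists.
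\end{proof}

\begin{lemma}[Repeated factor]\label{lem:four}
For $x,y\in\X$, we have $H(x\vc x\vc y)\le\Bh(y)H(x\vc x)$.
\end{lemma}

\begin{proof}
Mellin inversion of $\int_0^\infty u^{-\zeta-1}\ln(1+u)\,du=\pi/(\zeta\sin\pi\zeta)$ on the line $\operatorname{Re}\zeta=1/2$ gives
\[
 \ln(1+e^{-\Lambda})=\int_{\mathbb R}\frac{e^{-(1/2+i\omega)\Lambda}}{(1+2i\omega)\cosh\pi\omega}\,d\omega .
\]
Put $\Bh_\omega(x)=\E e^{-(1/2+i\omega)\Lambda}$, where $\Lambda=\infty$ contributes zero. By symmetry of the density, this is real and even in $\omega$. Therefore
\[
 H(x)=\frac1{\ln2}\int_{\mathbb R}\frac{\Bh_\omega(x)}{(1+4\omega^2)\cosh\pi\omega}\,d\omega .
\]
The weight is positive, and $\Bh_\omega(x\vc x\vc y)=\Bh_\omega(x)^2\Bh_\omega(y)\le\Bh_\omega(x)^2\Bh(y)$.
\end{proof}

\subsection{The HA Constituent}

In this subsection $2\le j\le k-2$, and
\[
 s=j/k,\qquad R=1-s,\qquad \pi_2=\frac k{2k-2}.
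\]
The next two lemmas concern real numbers.

\begin{lemma}[Lower bounds for $\psi$]\label{lem:psi}
Let $a\in[0,1]$ and $t=1-a^{k-1}$. Then
\[
 \psi(a)\ge\max\Bigl\{t^k,\ \frac k{2k-j}\,t^j,\ \pi_2t^2+\frac14t^4,\ \frac78t^3\Bigr\}.
\]
\end{lemma}

\begin{proof}
With $\delta=1/(k-1)\le1/3$, the binomial series gives
\[
 \psi(a)=\sum_{i\ge2}\pi_it^i,\qquad \pi_3=\frac{1-\delta^2}6,\qquad \pi_{i+1}=\frac{i-1-\delta}{i+1}\,\pi_i .
\]
The value and the derivative at $t=1$ show that $\sum\pi_i=1$ and $\sum i\pi_i=k$. Jensen's inequality in the exponent gives the first bound.

The terms with $i\ge3$ have mean exponent $2k$, so $\psi(a)\ge\pi_2t^2+\frac{k-2}{2k-2}t^{2k}$. Comparing this with $t^j\le\frac{2k-j}{2k-2}t^2+\frac{j-2}{2k-2}t^{2k}$ gives the second bound.

The coefficients $\pi_3,\dots,\pi_6$ are at least $0.14$, $0.06$, $0.03$ and $0.02$. These four weights have sum $1/4$ and mean exponent below $4$. This gives the third bound.

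Finally, $k-(k-1)a\le1-\ln(1-t)$ implies $\psi(a)\ge\sum_{i\ge2}t^i/(i(i-1))$. The terms with $i\le8$ have total weight $7/8$ and mean exponent $\frac87(1+\frac12+\dots+\frac17)<3$.
\end{proof}

\begin{lemma}[Scalar inequality]\label{lem:scalar}
Let $a,b,c\in[0,1]$ satisfy $c\le R/\gamma_1$ and $c\phi(b)\le R$. Then
\[
 (1-a^{k-1})^j(1-cb^{k-1})^k\le s\psi(a)+R-c\phi(b).
\]
\end{lemma}

\begin{proof}
Put $t=1-a^{k-1}$, $v=b^{k-1}$, $Q=(1-cv)^k$ and $W=k-(k-1)b$, so that $\phi(b)=vW$.

\emph{Case $kv\le1.08$.} Put $\theta=kv/1.08$ and $u=kcv/R$. Since $1.08/\gamma_1<3/2$, we have $u\le3\theta/2$. The weighted arithmetic--geometric mean inequality gives
\[
 t^jQ\le st^k+RQ^{1/R}\le s\psi(a)+Re^{-u}.
\]
As $c\phi(b)=Ru(1-\frac{k-1}kb)$, it suffices to show that
\[
 \chi(u):=\int_0^1(1-e^{-u\tau})\,d\tau\le\frac{k-1}k\,b .
\]
The function $(1-e^{-u})u^{-1/3}$ increases on $(0,3/2]$, because $e^u-1\le3u$ there. Hence $\chi(u)\le\theta^{1/3}\chi(3/2)\le0.483\,\theta^{1/3}$. On the other hand, $b_0=(0.27\theta)^{1/3}<4/5$ satisfies $kb_0^{k-1}\le4b_0^3=kv$. So $b\ge b_0$, and $\frac{k-1}kb\ge\frac34b_0\ge0.484\,\theta^{1/3}$.

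\emph{Case $kv>1.08$.} We claim that
\begin{equation}\label{eq:Q0}
 (1-R/W)^k\le Q_0:=\frac j{2k-j}=\frac{1-R}{1+R}.
\end{equation}
For $k=4,5,6,7$, the hypothesis gives $W\le2.07,\ 2.28,\ 2.46,\ 2.61$, respectively. For every $k$ it gives $W\le1-\ln v\le1+\ln k$. For $(j,k)=(2,4),(2,5),(3,5)$, the left side of \eqref{eq:Q0} is thus below $0.331,\ 0.218,\ 0.382$, while $Q_0=1/3,\ 1/4,\ 3/7$.

For $k\ge6$, these bounds give $W\le(k-2)/\ln(k-1)$. For $k\ge8$ this uses $(1+\ln k)\ln(k-1)\le k-2$, which holds at $8$ and persists because the left side has derivative below one. Convexity on $0\le R\le1-2/k$ now gives
\[
 \ln\frac{1+R}{1-R}\le\frac{kR\ln(k-1)}{k-2}\le\frac{kR}W,
\]
and \eqref{eq:Q0} follows.

Let $\xi=c\phi(b)/R\in[0,1]$. Then $Q=(1-R\xi/W)^k\le1-\xi+\xi Q_0$, by convexity in $\xi$. Lemma~\ref{lem:psi} gives $t^j\le st^k+R\le s\psi(a)+R$ and $Q_0t^j\le s\psi(a)$. Therefore $t^jQ\le s\psi(a)+R(1-\xi)$.
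\end{proof}

\begin{theorem}[HA positivity on all BMS channels]\label{thm:HA}
Let $2\le j\le k-2$, and let $c\in\X$ satisfy $\eta:=j/k-H(c)\ge0$. Then, for all $a,b\in\X$,
\[
 U_Z(a,b;c)\ge\gamma_1\eta\,\psi(b_1).
\]
\end{theorem}

\begin{proof}
Replace $c$ by $\theta c+(1-\theta)\Delta_0$, where $\theta=R/(R+\eta)$. The entropy term in \eqref{eq:UZ} does not decrease. The sum decreases by at least $(1-\theta)\gamma_1c_1\psi(b_1)\ge\gamma_1\eta\psi(b_1)$. It therefore suffices to prove $U_Z\ge0$ when $\sum\gamma_nc_n=R$. In that case $c_n\le c_1\le R/\gamma_1$.

Suppose first that $c_1\phi(b_1)\le R$. Then $c_n\phi(b_n)\le R$ for every $n$. Lemmas~\ref{lem:comb} and~\ref{lem:scalar} give $U_Z\ge\sum\gamma_n(c_n-R)=0$.

Suppose now that $c_1\phi(b_1)>R$, and put $W=k-(k-1)b_1\ge1$. Then $\hat b_1>R/W$ and $\gamma_1<\phi(b_1)\le We^{1-W}$. The latter forces $W<2.05$. If $k\le8$, it even forces $W<2$, since at $W=2$ the value of $\phi$ is at most $2(6/7)^7<\gamma_1$.

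Put $\beta=(1-R/W)^{k/2}$ and $t_n=1-\hat a_n$. We have $\Bh(\hat b)^k\le\beta$, and $\Bh(\hat a)\le t_n^{1/2}$ for every $n$. Lemma~\ref{lem:four} with $x=\hat a$ therefore gives
\begin{equation}\label{eq:high}
 U_Z\ge\gamma_1c_1\psi(b_1)+\sum_n\gamma_n\bigl[s\psi(a_n)-\beta t_n^{1+j/2}\bigr].
\end{equation}
We divide the degree pairs into three groups.

\emph{(a) $j\ge4$ and $(j,k)\ne(4,6)$.} With $i=k-j\ge2$, we have $\beta/s\le(1+i/j)e^{-i/4.1}$. This decreases in both $i$ and $j$, and it is below $0.86$ at $(j,i)=(5,2)$ and $(4,3)$. Thus $\beta\le\frac78s$, and every bracket in \eqref{eq:high} is nonnegative by Lemma~\ref{lem:psi}.

\emph{(b) $j\in\{2,3\}$ and $k\ge9$.} Here $\beta\le0.621^{k/2}$ for $j=2$, and $\beta\le0.675^{k/2}$ for $j=3$. These bounds are below $s\pi_2=j/(2k-2)$ at $k=9$. They remain so for larger $k$, because $\sqrt{0.675}<8/9$. Again every bracket is nonnegative.

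\emph{(c) The ten remaining pairs.} By the third bound of Lemma~\ref{lem:psi}, each bracket is at least $-(\beta-s\pi_2)_+^2/s$. Put $\tau=1-1/W\in[0,1/2]$, so that $\beta=(s+R\tau)^{k/2}$. The binomial series gives
\[
 b_1^{-(k-1)}=\Bigl(1-\frac{W-1}{k-1}\Bigr)^{-(k-1)}\ge W+\pi_2(W-1)^2 .
\]
Hence $c_1\psi(b_1)\ge R(1/\phi(b_1)-1)\ge R\pi_2\tau^2/(1-\tau)$. It now suffices to show, for some $0<K\le\sqrt{\gamma_1sR\pi_2}$, that
\[
 (s+R\tau)^{k/2}-s\pi_2\le\frac{K\tau}{\sqrt{1-\tau}}.
\]
The tangent at $\tau=0.36$ gives $\tau/\sqrt{1-\tau}\ge1.6\tau-0.127$. So it is enough that the convex function
\[
 V(\tau)=(s+R\tau)^{k/2}-K(1.6\tau-0.127)
\]
is at most $s\pi_2$ at $\tau=0$ and at $\tau=1/2$. The table lists an admissible $K$ for each pair, with the values of $V$ rounded up.
\begin{center}\small
\begin{tabular}{@{}lcccccccccc@{}}
\toprule
$(j,k)$&(2,4)&(2,5)&(2,6)&(2,7)&(2,8)&(3,5)&(3,6)&(3,7)&(3,8)&(4,6)\\
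\midrule
$K$&.346&.32&.31&.29&.27&.32&.32&.32&.31&.31\\
$V(0)$&.294&.142&.077&.050&.039&.320&.166&.093&.060&.336\\
$V(1/2)$&.330&.195&.088&.018&$-.029$&.358&.207&.093&.015&.371\\
$s\pi_2$&1/3&1/4&1/5&1/6&1/7&3/8&3/10&1/4&3/14&2/5\\
\bottomrule
\end{tabular}
\end{center}
In every column, both values of $V$ are below $s\pi_2$.
\end{proof}

\subsection{The MN Constituent}

On the X side we use the fixed-point equations. They turn the potential into an exact series in the moments.

\begin{theorem}[MN fixed-point bound]\label{thm:MN}
For each $k\ge4$ there is $\kappa'_k>0$ such that, for $3\le j<k$ and $c\in\X$, every X-side fixed point other than $\bm0$ satisfies
\[
 U_X(d,e;c)\ge\min\{1-j/k-H(c),\ \kappa'_k\}.
\]
\end{theorem}

\begin{proof}
Put $r=j/k$, $m=k-1\ge3$, $\rho_n=z_n^{1/3}$ and $\bar\rho=1/(m-2/3)$.

\emph{Step 1: the range $\rho_1\le\bar\rho$.} For $0\le i<k$, the density $y=c\vc\hat e^{\vc i}$ is degraded from $e$. Therefore
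\[
 H(y)-H(y\vc\hat e)=\sum_n\gamma_n\hat e_n(1-y_n)\ge\sum_n\gamma_n\hat e_n(1-e_n).
\]
Sum this over $i$, and expand $H(\hat d^{\vc k})=H(d\vc\hat d)$ by \eqref{eq:series}. Substitution in \eqref{eq:UX} gives
\[
 U_X\ge1-r-H(c)+\sum_n\gamma_n\bigl[rd_n-z_n-rm\hat d_n(1-d_n)\bigr].
\]
Each bracket is nonnegative. If $z_n=0$, this holds because $\hat d_n=0$. Otherwise, use $d_n\ge\rho_n$, $1/r\le(m+1)/3$ and $m\rho_n\le1+2\rho_n/3$ to obtain
\[
 \frac{z_n}{rd_n}+\frac{mz_n(1-d_n)}{d_n^2}
 \le m\rho_n\Bigl(1-\frac{2\rho_n}3\Bigr)+\frac{\rho_n^2}3\le1-\frac{\rho_n^2}9 .
\]

\emph{Step 2: reduction to one sequence.} From now on $\rho_1>\bar\rho$. Put $t_n=-\ln\rho_n$. This sequence is nondecreasing, and $t_n/n$ is nonincreasing. At a fixed point, the entropies in \eqref{eq:UX} are $H(d\vc\hat d)$ and $H(e\vc\hat e)$. Hence
\[
 kU_X=\sum_n\gamma_n\bigl[m\Psi_n-j(1-d_n)-k(1-e_n)+1-z_n\bigr].
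\]
For $u\ge0$, the quantity $i(e^{u/i}-1)$ decreases in $i$ and is superadditive in $u$. Since $j,k\ge3$, it follows that $j(1/d_n-1)+k(1/e_n-1)\le3(1/\rho_n-1)$. Thus $\Psi_n\ge1-3\rho_n^2+2\rho_n^3$. With $q=2m+1\ge j+k$, the arithmetic--geometric mean inequality gives $j(1-d_n)+k(1-e_n)\le q(1-z_n^{1/q})$. Therefore
\begin{equation}\label{eq:Sigma}
 \frac kmU_X\ge\Sigma:=\sum_n\gamma_n\Gamma_m(t_n),
\end{equation}
where
\begin{align*}
 \Gamma_m(t)&=1-3e^{-2t}+2e^{-3t}-2\,\frac{q(1-e^{-3t/q})-(1-e^{-3t})}{q-1}\\
 &=-1+\bigl(2+\tfrac1m\bigr)e^{-3t/q}-3e^{-2t}+\bigl(2-\tfrac1m\bigr)e^{-3t}.
\end{align*}
The fraction in the first line is a chord slope of the concave function $q\mapsto q(1-e^{-3t/q})$. So $\Gamma_m(t)$ is nondecreasing in $m$.

The derivative $\Gamma_m'$ is a sum of three exponentials, and thus has at most two zeros. Moreover, $\Gamma_m(0)=\Gamma_m'(0)=0$, $\Gamma_m''(0)=6-18/q>0$ and $\Gamma_m(\infty)=-1$. Hence $\Gamma_m$ increases strictly to a single maximum and then decreases to $-1$.

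\emph{Step 3: the range $\bar\rho<\rho_1<1/2$.} With $\bar t=-\ln\bar\rho$, we have $\ln2\le t_n\le n\bar t$. Therefore $\Gamma_m(t_n)\ge\min\{\Gamma_m(\ln2),\Gamma_m(n\bar t)\}$.

For $m=3$, the values of $\Gamma_3$ at $\ln2,\bar t,2\bar t,3\bar t$ exceed $0.19,\ 0.20,\ 0.03,\ -0.24$. Hence
\[
 \Sigma\ge0.19\gamma_1-0.24\gamma_3-\sum_{n\ge4}\gamma_n>0.01 .
\]

For $m\ge4$, we have $\Gamma_m(\ln2)\ge\Gamma_4(\ln2)>1/4$. Induction from $m=4$ gives $(m-2/3)^3\le(3/2)^{2m+1}$, that is, $e^{-3\bar t/q}\ge2/3$. Consequently
\[
 \Gamma_m(\bar t)\ge\frac13+\frac2{3m}-3\bar\rho^2+\frac74\bar\rho^3\ge\frac14,\qquad
 \Gamma_m(2\bar t)\ge-\frac19+\frac4{9m}-3\bar\rho^4\ge-\frac19 .
\]
The bound $1/4$ follows by substitution for $m=4,5$, and from $3\bar\rho^2\le2/(3m)$ for $m\ge6$. The bound $-1/9$ follows from $\bar\rho\le1.2/m\le0.3$. Hence $\Sigma\ge\gamma_1/4-\gamma_2/9-\sum_{n\ge3}\gamma_n>0.008$.

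\emph{Step 4: the range $\rho_1\ge1/2$.} We may replace $\Gamma_m$ by $\Gamma=\Gamma_3$. Its maximizer $t_*$ exceeds $\ln2$, since $\Gamma'(\ln2)=7/8-2^{-3/7}>0$. By Lemma~\ref{lem:iso}, $t_1\ge t_0:=\delta_k/3$. If $t_n\le t_*$ for all $n$, then $\Sigma\ge\Gamma(t_0)>0$.

Otherwise, let $n_0$ be the last index with $t_{n_0}\le t_*$, and put $\sigma=t_{n_0}/n_0\le t_1\le\ln2$. For $n\le n_0$ we have $n\sigma\le t_n\le t_*$, and for $n>n_0$ we have $t_*<t_n\le n\sigma$. In both cases $\Gamma(t_n)\ge\Gamma(n\sigma)$. Thus
\begin{equation}\label{eq:geo}
 \Sigma\ge\gamma_1[\Gamma(t_1)-\Gamma(\sigma)]+\sum_n\gamma_n\Gamma(n\sigma).
\end{equation}

Let $\mu$ be the piecewise linear function through $(0,0)$, $(3/7,-3/7)$, $(2,5/3)$ and $(3,0)$. Two integrations by parts give $\Gamma(t)=t^2\int_0^3\mu(u)e^{-ut}\,du$. Hence
\[
 4\ln2\sum_n\gamma_n\Gamma(n\sigma)=\sigma^2\int_0^3\mu(u)\,\Omega(u\sigma)\,du,\qquad
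 \Omega(x)=\sum_{n\ge1}\frac{2n}{2n-1}e^{-nx}.
\]
The midpoint and trapezoid inequalities for convex functions give
\[
 \Bigl(\frac32+\frac1x\Bigr)e^{-x}\le e^{-x}+\sum_{n\ge1}e^{-nx}\le\Omega(x)
 \le\frac43\Bigl(\frac12e^{-x}+\sum_{n\ge1}e^{-nx}\Bigr)\le\frac4{3x}.
\]
Since $(1+3x/2)e^{-x}$ is log-concave, $x\Omega(x)\ge3e^{-4/3}>0.79$ on $(0,4/3]$.

The function $\mu$ is negative on $(0,3/4)$, and $\int_0^{3/4}|\mu(u)|\,du/u=\ln(7/4)$. On $(3/4,3)$ it is positive, with mass $15/8$ and mean $23/12$. We have $23\sigma/12<4/3$. Jensen's inequality for the convex function $\Omega$ now yields
\[
 4\ln2\sum_n\gamma_n\Gamma(n\sigma)\ge\sigma\Bigl(\frac{45}{46}\cdot0.79-\frac43\ln\frac74\Bigr)>0.026\,\sigma .
\]
If $\sigma\ge t_0/2$, then \eqref{eq:geo} gives $\Sigma\ge0.004\,t_0$. If $\sigma<t_0/2$, it gives $\Sigma\ge\gamma_1[\Gamma(t_0)-\Gamma(t_0/2)]$.

All the bounds in Steps 3 and 4 are positive and depend only on $k$. Together with \eqref{eq:Sigma} and Step 1, they prove the theorem.
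\end{proof}

\section{Seeded Convergence and Hashing-Bound Families}

\subsection{Convergence of Density Evolution}

The two positivity results determine the energy gaps up to a factor that depends only on $k$.

\begin{theorem}[Constituent potential thresholds]\label{thm:gap}
For each $k\ge4$ there is $\kappa_k>0$ with the following property. Let $2\le j_Z<j_X<k$ and $c\in\X$. Put $\eta=s_Z-H(c)$ for the Z side, and $\eta=s_X-H(c)$ for the X side. Then the energy gap of that side is positive if and only if $\eta>0$. In that case $\kappa_k\eta\le\Delta E\le\eta$.
\end{theorem}

\begin{proof}
By \eqref{eq:trivial}, $\Delta E\le\eta$ for every $c$. Let $\eta>0$. On the Z side, Theorem~\ref{thm:HA} and Lemma~\ref{lem:iso} give $\Delta E\ge\gamma_1\psi(1-\delta_k)\eta$. On the X side, Theorem~\ref{thm:MN} gives $\Delta E\ge\min\{1,\kappa_k'\}\eta$.
\end{proof}

\begin{theorem}[Seeded convergence on Pauli channels]\label{thm:main}
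Let $2\le j_Z<j_X<k$, $\eta>0$ and $w\ge2k/(\kappa_k\eta)$. Let the seed be an interval of at least $w$ sections. For every $L$, and for all $c_Z,c_X\in\X$ with $H(c_Z)\le s_Z-\eta$ and $H(c_X)\le s_X-\eta$, both seeded recursions converge to $\bm0$ in every section. In particular, DE for the successive decoder converges on every Pauli channel with
\[
 H(e_X\mid S)\le\frac{j_Z}k-\eta,\qquad H(e_Z\mid e_X,S)\le1-\frac{j_X}k-\eta .
\]
\end{theorem}

\begin{proof}
On each side, $\Delta E\ge\kappa_k\eta\ge2k/w>(j+k)/w$. Apply Theorem~\ref{thm:sat}.
\end{proof}

For erasures, the condition becomes $\epsilon<\min\{j_Z/k,1-j_X/k\}$, as in \cite[Theorem 8]{KasaiCSS}. At the corner $(h_Z,h_X)=(s_Z,s_X)$, the design rate equals $\Rh$, whether or not $j_Z+j_X=k$.

\subsection{Finite Codes}\label{sec:finite}

Making the Z-side seed known adds constraints, which must commute with the X-side stabilizers, and conversely. We restore commutation with a few additional qubits that are kept free of errors. This device comes from entanglement-assisted coding \cite{BDH}, and it was combined with spatial coupling in \cite{AMT}. Here the additional qubits pass through the same channel inside an auxiliary code, so no entanglement is assumed. Finishing an iterative decoder by an expansion argument is also a classical idea \cite{LMSS}.

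We use three known facts.
\begin{enumerate}
\item[(F1)] For each $\xi>0$ there is $\delta>0$ such that, for all large $m$, some binary matrix with $m$ columns, at most $\xi m$ rows and $O(m)$ ones allows every vector of weight at most $\delta m$ to be recovered from its syndrome in time $O(m)$, by bit flipping \cite{SS}.
\item[(F2)] There are $R_0,p_0>0$ and an infinite family of CSS codes of rate at least $R_0$, with a linear-time decoder that corrects every error on at most a fraction $2p_0$ of the qubits \cite{DHLV}.
\item[(F3)] If $\Rh>0$, then some CSS code of finite length $N_0$ encodes one qubit with logical error probability at most $p_0$.
\end{enumerate}
Fact (F3) is the usual hashing argument. Draw a uniform invertible $N_0\times N_0$ binary matrix. Take its first $m_1=\lceil N_0(h_Z+\Rh/2)\rceil$ rows as Z checks, and the last $N_0-1-m_1$ rows of its inverse transpose as X checks. The two sets are orthogonal, and each is a uniform full-rank matrix. Typical-set decoding of $\bm e_X$, and then of $\bm e_Z$ given $\bm e_X$, fails with probability tending to zero.

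In the following theorems, running time counts classical operations, with an operation on real BP messages counted as one step. The levels of a concatenated code are measured and corrected in turn.

\begin{theorem}[Finite codes with a protected seed]\label{thm:finite}
Fix a Pauli channel and a triple $2\le j_Z<j_X<k$. Let $0<\alpha\le1$ satisfy
\begin{equation}\label{eq:alpha}
 \alpha h_Z<s_Z,\qquad \alpha h_X<s_X,\qquad \Rd<\alpha\Rh .
\end{equation}
For every $R<\Rd/\alpha$, there are $\nu>0$ and CSS codes of unbounded length $N$ and actual rate at least $R$, whose decoder runs in time $O(N)$ and has logical block-error probability at most $e^{-\nu N}$.

The codes are built from the ensemble of Definition~\ref{def:ensemble} and an auxiliary block that occupies an arbitrarily small fraction of the qubits. The decoder first corrects that block. On each side in turn, it then runs a constant number of BP iterations on a subgraph of the $(j_Z,j_X,k)$ graph, followed by bit flipping.
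\end{theorem}

If $h_Z<s_Z$ and $h_X<s_X$, one may take $\alpha=1$. The rate adaptation in the proof then changes nothing.

\begin{proof}
\emph{Rate adaptation.} By \eqref{eq:alpha}, the numbers $s_Z-\alpha h_Z$ and $s_X-\alpha h_X$ are positive, and their sum exceeds $1-\alpha$. Choose $\alpha_0,\alpha_Z\ge0$ with
\[
 \alpha+\alpha_0+\alpha_Z=1,\qquad \alpha h_Z+\alpha_0<s_Z,\qquad \alpha h_X+\alpha_Z<s_X .
\]
Independently for each row of $B$, keep it with probability $\alpha$, move it to $A_Z$ with probability $\alpha_Z$, and delete it with probability $\alpha_0$. A moved row is an exact check on the Z side and an unobserved variable on the X side. A deleted row is equivalent to an unobserved check on the Z side and a known variable on the X side. So DE is that of Section~\ref{sec:de}, with the channels
\[
 \alpha c_Z+\alpha_Z\Delta_\infty+\alpha_0\Delta_0
 \qquad\text{and}\qquad
 \alpha c_X+\alpha_Z\Delta_0+\alpha_0\Delta_\infty .
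\]
Their entropies are below $s_Z$ and $s_X$. Fix $w$ by Theorem~\ref{thm:main}. Then fix a small $\xi>0$, a chain length $L\ge w/\xi$, and a seed of $w$ sections. Let $T$ be the adapted matrix. It has $LM$ columns, and between $(j_X/k)LM$ and $2LM$ rows.

\emph{The protected qubits.} Let $P$ consist of the unit rows that select the seed coordinates of $\bm u$, together with a matrix from (F1) acting on $\bm u$. Define $P'$ in the same way for $\bm y$. For some $\delta>0$ independent of $M$, both matrices from (F1) correct $\delta LM$ errors. Form
\[
 \widetilde T=\begin{bmatrix}T&P'^{\mathsf T}\\P&0\\0&I\end{bmatrix}.
\]
The rows of $T$ keep their types, and all new rows are qubits. This is a nested representation $(\widetilde A_Z,\widetilde A_\Delta,\widetilde B)$, so it defines a CSS code. The number of new qubits is at most $3wM+3\xi LM\le6\xi LM$.

Assume for now that the new qubits suffer no error. On the Z side, the hidden word is $(\bm u,\bm u')$, and the new coordinates of $\bm r_X$ equal $P\bm u$ and $\bm u'$. Thus \eqref{eq:zside} holds with offsets given by the known vector $P'^{\mathsf T}\bm u'$. On the X side, the equations are
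\[
 T^{\mathsf T}\bm y=P^{\mathsf T}\bm y',\qquad P'\bm y=\bm y'',
\]
where $\bm y',\bm y''$ are the new coordinates of $\bm r_Z$. Each side therefore has the graph of $T$ with known offsets. It also knows its seed variables and the (F1) syndrome of its unknown word.

\emph{Block error.} Call a variable bad if its sign-corrected posterior LLR after $\ell$ iterations is at most zero. On the X side, this LLR is computed with the true $\bm e_X$. Since $\Pr(\Lambda\le0)\le\Bh$, Theorem~\ref{thm:main} provides an $\ell$ for which every variable is bad with DE probability below $\delta/20$.

There are at most $3LM$ variables on the two sides together. By local convergence and Markov's inequality, for every large $M$ some realization of $T$ has at most $(\alpha+\xi)LM$ kept rows and at most $\delta LM/2$ bad variables in expectation over the noise. Fix such a realization. The noise on one qubit affects a bounded number of posteriors, because $k$ and $\ell$ are fixed. By the bounded-differences inequality, the event $\mathcal G$ that at most $\delta LM$ variables are bad has probability $1-e^{-\Omega(M)}$.

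On $\mathcal G$, the BP decision $\hat{\bm u}$ differs from $\bm u$ in at most $\delta LM$ places. Bit flipping recovers this difference from $P\bm u+P\hat{\bm u}$. This gives $\bm u$, and hence $\bm e_X$, exactly. The second stage then has the correct priors, and it recovers $\bm y$ and $\bm e_Z$ in the same way. All of this takes time $O(LM)$.

\emph{Dimension.} The event $\mathcal G$ is nonempty and depends only on the noise. On it, the decoder returns the hidden word whatever that word is. Adding an element of $\Ker\widetilde A_Z\cap\Ker\widetilde B$ to $(\bm u,\bm u')$ changes neither the noise nor the decoder's input. So this intersection is zero. The same argument, applied to $\bm g$, shows that $\Ker\widetilde A_X^{\mathsf T}=0$. By \eqref{eq:dim}, the code has exactly $\Rd LM$ logical qubits.

\emph{Removing the assumption.} By \eqref{eq:alpha}, $\Rh>0$. Take a long code from (F2), of length $N'$, and encode each of its qubits by (F3). The inner blocks fail independently with probability at most $p_0$. This concatenation therefore has logical error probability $e^{-\Omega(N')}$ and a linear-time decoder.

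Let $M$ be the largest multiple of $kw$ with $6\xi LM\le R_0N'$. Encode the new qubits in the concatenation, and fix its unused logical qubits to $|0\rangle$. The result is a CSS code. For large $N'$, its length satisfies
\[
 N\le(\alpha+\xi+7\xi N_0/R_0)LM .
\]
Whenever the auxiliary block is corrected, the new qubits are free of errors. A union bound gives the stated block-error probability. The constants $N_0$ and $R_0$ do not depend on $\xi$. For small $\xi$, the rate therefore exceeds $R$, and the auxiliary fraction is as small as desired.
\end{proof}

\begin{theorem}[The hashing bound at fixed degrees]\label{thm:hash}
Let a Pauli channel and a triple $2\le j_Z<j_X<k$ satisfy
\begin{equation}\label{eq:fit}
 (j_X-j_Z)\,h_Z<j_Z\Rh,\qquad (j_X-j_Z)\,h_X<(k-j_X)\Rh .
\end{equation}
Then the conclusions of Theorem~\ref{thm:finite} hold with this one triple for every $R<\Rh$. Every channel with $\Rh>0$ satisfies \eqref{eq:fit} for the triple $(j,j+1,2j+1)$, provided that $j\ge2$ and $j>\max\{h_Z,h_X\}/\Rh$.
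\end{theorem}

\begin{proof}
Put $\alpha_*=\Rd/\Rh$. Condition \eqref{eq:fit} says that $\alpha_*h_Z<s_Z$ and $\alpha_*h_X<s_X$. Adding these gives $\alpha_*-\Rd<1-\Rd$, so $\alpha_*<1$. Every $\alpha$ slightly above $\alpha_*$ therefore satisfies \eqref{eq:alpha}, and $\Rd/\alpha\to\Rh$ as $\alpha\downarrow\alpha_*$. The last assertion follows by substitution.
\end{proof}

\paragraph{Depolarizing example.}
Here $h_X\le h_Z=h_2(2p/3)$. For $p\le0.13$ we have $h_Z<0.426$ and $\Rh>0.236$. Thus $(2,3,5)$ satisfies \eqref{eq:fit} for all these channels, and yields every rate below $1-h_2(p)-p\log_23$. At $p=0.13$, the separate-decoding rate $1-2h_2(2p/3)$ of \cite{MAP} is below $0.150$.

\section{Conclusion and Future Work}

For every triple $2\le j_Z<j_X<k$, both constituents of the coupled MN/HA CSS ensemble have their potential thresholds at capacity on all BMS channels. Successive decoding turns this into seeded DE convergence on Pauli channels, under two entropy conditions whose corner lies on the hashing bound. Rate adaptation moves a given channel to that corner when \eqref{eq:fit} holds. A small protected block then supplies the seed and makes the decoding exact with high probability.

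Several limitations remain. The coupling width, the iteration count and the weights of the checks in (F1) depend on the gap to the bound. The linear running time covers the classical decoder only; it does not cover encoding or the measurement of the dense stabilizers. The block-error bound uses bit flipping, and we have not proved it for BP alone.

It is also open whether exchanging soft messages between the two sides at every iteration can replace rate adaptation. Two qubits that share a column of $B$ are adjacent on both sides, so the joint graph has short cycles. A tree analysis of such a decoder would need messages on $\F_2^2$ and a positivity theorem for their potential.

\end{document}
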